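# Which Horizon Sequences Can Replace the Cyclic Horizon in Linear-Quadratic MPC?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained linear-quadratic model predictive control with a terminal cost that decreases over $M$ steps, and ask which bounded horizon sequences $N(k)$ stabilize every such problem with $n$ states. The end $k+N(k)$ of the prediction window may change its residue modulo $M$ (a slip) or move backwards (a retreat). If $n\ge4$ and the horizons lie within a factor $1+1/(24n)$ of each other, a sequence stabilizes all problems exactly when its slips have density zero. Retreats are then unrestricted, and the order $1/n$ of this tolerance is sharp. If instead $n\ge4$ exceeds the largest horizon, the exact condition is that both slips and retreats have density zero. The results include the standard terminal condition $M=1$, and we apply them to controllers with a varying computation budget.

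## 1 Introduction

Stability of model predictive control (MPC) is commonly obtained from a terminal cost that can be decreased in one step by at least the stage cost [1]. After a rotation of the costs, the same argument applies to strictly dissipative economic problems [2]. Such a terminal cost is not always at hand, for instance when inputs can be transmitted only every $M$ steps. It is then natural to ask for a decrease over $M$ steps only.

This weaker condition is usually combined with a cyclic horizon, which shrinks for $M-1$ steps and is then reset. Stabilizing schemes of this type were analyzed in [3, 4], and the economic case by Wildhagen, Müller and Allgöwer [5]. A linear-quadratic (LQ) precursor is the cyclomonotonicity of Riccati equations [6]. Alternatively, the horizon can be fixed and the terminal ingredients varied periodically [7]. These works give sufficient conditions. For a fixed horizon, exact conditions for descent of the value function were recently given in [8], and it has long been known that non-monotone Riccati iterates can fail to stabilize [9].

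Other time-varying horizons have been certified by online tests [10, 11], or by bounding the distance to the infinite-horizon feedback for a given plant over a band of horizons [12]. Varying control horizons are treated in [13] under a quantitative controllability assumption. The only plant-independent guarantee we know is the one given by the usual shift argument: the end of the prediction window must advance by nonnegative multiples of $M$. For $M=1$, this is the rule $N(k+1)\ge N(k)-1$.

In this note, we ask *how much of this rule is necessary*. It consists of a *congruence*, since the window end keeps its residue modulo $M$, and an *inequality*, since the window end never moves backwards. We consider unconstrained LQ problems and bounded horizon sequences, and find that the two parts behave differently.

First, the inequality can be dropped if the horizon varies by a factor of at most $1+1/(24n)$. This bound depends only on the number $n$ of states, and not on the number of inputs, the system matrices, the weights or $M$. To our knowledge, it is new also for $M=1$. Second, violations of the congruence with positive upper density destabilize some problem with four states, however long the horizons are. Violations of the inequality with positive upper density destabilize some problem as soon as $n$ exceeds the largest horizon. For $n\ge4$, this gives exact criteria in both regimes. Third, for $n\ge8$ the factor $1+1/(24n)$ cannot be replaced by $n/(n-7)$.

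Section 2 fixes the setup and a normal form. Section 3 proves stability and a performance bound, and Section 4 contains the converse results. Section 5 applies them to a varying computation budget.

## 2 Preliminaries

### 2.1 Notation

We write $\mathbb I_{[a,b]}$ and $\mathbb I_{\ge a}$ for the integers in $[a,b]$ and $[a,\infty)$. The Euclidean norm is $|\cdot|$, the $\ell^2$ norm of a sequence is $\|\cdot\|$, and $|x|_P^2:=x^\top Px$. The symbols $\preceq$ and $\prec$ refer to the semidefinite order, and $\mathbf 1[\cdot]$ is the indicator of a statement. The upper density of $S\subseteq\mathbb I_{\ge0}$ is $\limsup_{k\to\infty}\#(S\cap[0,k))/k$. If it vanishes, $S$ has density zero.

### 2.2 General Setup

Consider the system
$$x^+=Ax+Bu,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
and, for a horizon $H$, the objective function
$$\sum_{l=0}^{H-1}\ell(x(l),u(l))+|x(H)|_{P_0}^2. \tag{1}$$

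**Assumption 1.** The stage cost $\ell$ is a positive definite quadratic form in $(x,u)$, and $P_0\succ0$.

The minimum of (1) for $x(0)=x$ is then a quadratic form $|x|^2_{P_H}$, and the minimizer is unique.

**Assumption 2.** It holds that $P_M\preceq P_0$.

This is the LQ form of [5, Assumption 3]. By dynamic programming, it implies $P_{j+M}\preceq P_j$ for all $j\ge0$. We denote by $\mathcal P_{n,M}$ the class of problems with $n$ states and any number of inputs that satisfy both assumptions.

A *schedule* is a sequence of integers with $1\le\check N\le N(k)\le\hat N$, $k\ge0$. At time $k$, the controller minimizes (1) with $H=N(k)$ and applies the first input. We put $E(k):=k+N(k)$.

**Definition 1.** A time $k$ is a *slip* if $M$ does not divide $E(k+1)-E(k)$. It is a *retreat* if $E(k+1)<E(k)$.

The cyclic horizon $N(k)=\hat N-(k\bmod M)$ has neither slips nor retreats. A constant horizon slips at every step if $M\ge2$.

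**Definition 2.** A schedule is *$(n,M)$-stabilizing* if, for every problem in $\mathcal P_{n,M}$ and every $x(0)$, the closed-loop state converges to zero.

As the closed loop is linear, this is asymptotic stability from initial time $0$, the notion used in [5].

**Remark 1.** Economic LQ problems are included whenever a quadratic storage function rotates their costs into ones satisfying Assumption 1, since rotation preserves the minimizers [2]. One may also add constraints with the origin in their interior, and a small sublevel set of the terminal cost as terminal region. This does not change the controller near the origin. All results then hold locally, and our counterexamples satisfy Assumptions 1–5 of [5].

**Lemma 1.**

a) For a problem in $\mathcal P_{n,M}$, the infinite-horizon value matrix satisfies $0\prec P_\infty\preceq P_0$. There is a new input $v$, linear in $(x,u)$ and invertible in $u$, for which (1) equals
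$$|x(0)|^2_{P_\infty}+\sum_{l<H}|v(l)|^2+|x(H)|^2_{P_0-P_\infty}.$$

b) Let $A$ be Schur stable. Consider a stage cost $|u|_R^2$ with $R\succ0$ and a terminal weight $X_0\succeq0$ whose $M$-step optimal value is at most $|x|^2_{X_0}$. Then some problem in $\mathcal P_{n,M}$ has the same dynamics and the same minimizers for all horizons.

*Proof.* a) Repeated use of the optimal $M$-step inputs has total cost at most $|x|_{P_0}^2$. Hence $P_\infty$ exists and $0\prec P_\infty\preceq P_0$. The form $\ell(x,u)+|x^+|^2_{P_\infty}-|x|^2_{P_\infty}$ is strictly convex in $u$, and its minimum over $u$ is zero by Bellman's equation. It therefore equals $|v|^2$ for some $v$ as claimed. Summation gives the formula.

b) Let $Y-A^\top YA=I$. For small $\delta>0$, the stage cost $|u|_R^2+\delta(|x|_Y^2-|x^+|_Y^2)$ and the terminal weight $X_0+\delta Y$ are positive definite. They change every objective function by the constant $\delta|x(0)|_Y^2$. ∎

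We call a problem with stage cost $|u|^2$ and terminal weight $X_0\succeq0$ a *normal form*, and denote its value matrices by $X_j$. In Lemma 1a), $X_j=P_j-P_\infty$. With
$$\Sigma_j:=I+B^\top X_jB,\qquad K_j:=\Sigma_j^{-1}B^\top X_jA,$$
completion of squares gives, for all $(x,u)$,
$$|u|^2+|x^+|^2_{X_j}=|x|^2_{X_{j+1}}+|u+K_jx|^2_{\Sigma_j}. \tag{2}$$
The controller with horizon $H$ applies $u=-K_{H-1}x$.

## 3 Stability and Performance

We first show that $\Sigma_j$ varies slowly for large $j$, uniformly over all plants with $n$ states. In Lemmas 2 and 3, we consider an arbitrary normal form with $X_1\preceq X_0$. Then $\Delta_j:=X_j-X_{j+1}\succeq0$, and (2) becomes
$$|u|^2+|x^+|^2_{X_j}-|x|^2_{X_j}=|u+K_jx|^2_{\Sigma_j}-|x|^2_{\Delta_j}. \tag{3}$$
This is the fake algebraic Riccati equation (cf. [9]).

Fix $q\ge0$. We parametrize trajectories with $x(0)=0$ by the input $e$ and observe the output $y$, where
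$$e(k):=\Sigma_q^{1/2}\big(u(k)+K_qx(k)\big),\qquad y(k):=\Delta_q^{1/2}x(k).$$
The map $T:e\mapsto y$ is linear, time-invariant and strictly causal. Summing (3) with $j=q$ yields
$$\|u\|^2+\|Te\|^2\le\|e\|^2. \tag{4}$$
A *unit impulse* is a sequence equal to a standard basis vector of $\mathbb R^m$ at one time and zero otherwise. Let $\phi:=\sum_b\|Tb\|^2$, where $b$ runs over the $m$ unit impulses at time $0$.

The next proof compares $q$ with a well-chosen earlier index. This step was suggested by proofs of Rakhmanov's theorem on orthogonal polynomials [14].

**Lemma 2.** It holds that $\phi\le12n/(q+1)$.

*Proof.* Let $L:=\lfloor q/2\rfloor+1$. Among the sequences $e$ supported in $\mathbb I_{[0,L-1]}$, those with $x(L)=0$ form a subspace $\mathcal K$ of codimension at most $n$. For $e\in\mathcal K$, both $x(k)$ and $u(k)$ vanish for $k\ge L$. On $\mathcal K$, define the quadratic forms
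$$\Gamma_j(e):=\sum_{k=1}^{L-1}|x(k)|^2_{\Delta_j}.$$

We first find an index for which $\Gamma_j$ has small trace. For $e\in\mathcal K$ and $k\ge1$, the subsequent inputs steer $x(k)$ to zero within $L-1$ steps. Hence, by (4),
$$|x(k)|^2_{X_{L-1}}\le\|u\|^2\le\|e\|^2.$$
The form $e\mapsto|x(k)|^2_{X_{L-1}}$ has rank at most $n$, so its trace on $\mathcal K$ is at most $n$. Since $\sum_{j=L-1}^q\Delta_j\preceq X_{L-1}$, we obtain
$$\sum_{j=L-1}^q\operatorname{tr}\Gamma_j\le n(L-1).$$
The sum has $q-L+2\ge L$ terms. We can thus fix $j\le q$ with $\operatorname{tr}\Gamma_j\le n$.

For $e\in\mathcal K$ and $t\ge0$, sum (3) over $k\ge t$, once with index $q$ and once with index $j$. Because $X_q\preceq X_j$,
$$\begin{aligned}
\sum_{k\ge t}\big(|y(k)|^2-|e(k)|^2\big)&=|x(t)|^2_{X_q}-\sum_{k\ge t}|u(k)|^2\\
&\le|x(t)|^2_{X_j}-\sum_{k\ge t}|u(k)|^2\le\Gamma_j(e).
\end{aligned}\tag{5}$$

Now let $b$ be a unit impulse at time $t-1\in\mathbb I_{[0,L-1]}$. Write $b=b'+b''$ with $b'\in\mathcal K$ and $b''\perp\mathcal K$. The response $Tb$ vanishes before time $t$, and $b'=-b''$ from time $t$ on. Applying (4) to $b''$ and (5) to $b'$ gives
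$$\|Tb\|^2\le2\|Tb''\|^2+2\sum_{k\ge t}|(Tb')(k)|^2\le4\|b''\|^2+2\Gamma_j(b').$$
Over all $mL$ such impulses, $\sum_b\|b''\|^2=\operatorname{codim}\mathcal K\le n$ and $\sum_b\Gamma_j(b')=\operatorname{tr}\Gamma_j\le n$. By time invariance, $L\phi\le6n$. Finally, $L\ge(q+1)/2$. ∎

**Lemma 3.** If $J\ge1$ is an integer and $q+1\ge24nJ$, then
$$\det\Sigma_q\le(1+1/J)\det\Sigma_{q+J}.$$

*Proof.* By Lemma 2, $\phi\le1/(2J)$, so $\kappa:=(J-1)\phi<1$. Apply a unit impulse $b$ at time $0$, which gives $x(1)=B\Sigma_q^{-1/2}b(0)$. Continue with the first $J$ inputs that are optimal from $x(1)$ for the horizon $q+J$. Summing (3) with $j=q$ gives
$$|x(1)|^2_{X_q-X_{q+J}}=\sum_{k=1}^J\big(|y(k)|^2-|e(k)|^2\big).$$
Let $e'$ be the restriction of $e$ to $\mathbb I_{[1,J-1]}$. Up to time $J$, the output is $Tb+Te'$, and $\|Te'\|^2\le\kappa\|e'\|^2$ by the Cauchy–Schwarz inequality. Therefore
$$|x(1)|^2_{X_q-X_{q+J}}\le\big(\|Tb\|+\sqrt\kappa\,\|e'\|\big)^2-\|e'\|^2\le\frac{\|Tb\|^2}{1-\kappa}.$$
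Summing over $b$ shows that $G:=I-\Sigma_q^{-1/2}\Sigma_{q+J}\Sigma_q^{-1/2}$ satisfies
$$\operatorname{tr}G\le\frac{\phi}{1-\kappa}\le\frac1{J+1}.$$
Since $0\preceq G\prec I$, we have $\det(I-G)\ge1-\operatorname{tr}G\ge J/(J+1)$. ∎

We return to general $M$ and impose a bound on the spread of the horizons.

**Assumption 3.** With $J:=\lfloor(\hat N-\check N)/M\rfloor$, it holds that $\check N\ge24nMJ$.

Assumption 3 holds if $\hat N\le(1+\frac1{24n})\check N$. It also holds if $\hat N-\check N<M$, as for the cyclic horizon. Let $\underline H$ denote the smallest integer $\ge\check N$ that is congruent to $H$ modulo $M$.

The first main result uses an average of value functions over a sliding window of horizons. Related sums are used for finite-step Lyapunov functions in [15].

**Theorem 1.** Suppose Assumptions 1–3 hold. Then there are matrices $W_H$, depending only on $H\bmod M$, with $P_\infty\preceq W_H\preceq P_{\underline H}$ and the following property. For every $x$ and every $H\in\mathbb I_{[\check N,\hat N]}$, the MPC input $u$ with horizon $H$ satisfies
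$$\ell(x,u)+|x^+|^2_{W_{H-1}}\le|x|^2_{W_H}. \tag{6}$$
In particular, for every schedule in $\mathbb I_{[\check N,\hat N]}$ without slips, the closed loop is exponentially stable and
$$\sum_{k=0}^\infty\ell(x(k),u(k))\le|x(0)|^2_{P_{\underline{N(0)}}}. \tag{7}$$

*Proof.* Put $h(i,j):=\check N-1+i+jM$. Every admissible horizon has the form $H=h(i,j')+1$ with $i\in\mathbb I_{[0,M-1]}$ and $j'\in\mathbb I_{[0,J]}$. We construct matrices $U_0,\dots,U_M$ with $U_0=U_M$ and $0\preceq U_i\preceq X_{h(i,0)}$ such that, in the normal form,
$$|u|^2+|x^+|^2_{U_i}\le|x|^2_{U_{i+1}}\qquad\text{for } u=-K_{h(i,j')}x. \tag{8}$$
Then (6) holds with $W_H:=P_\infty+U_{(H-\check N+1)\bmod M}$.

If $J=0$, take $U_i:=X_{h(i,0)}$ for $i\ge1$ and $U_0:=U_M\preceq X_{h(0,0)}$. In this case (8) follows from (2). From now on, let $J\ge1$.

*Step 1: one cycle.* Write $\check N-1=r+qM$ with $0\le r<M$. Then $q+1\ge\check N/M\ge24nJ$. Grouping $M$ steps gives a normal form with matrices $A^M$ and $\mathbf B:=[A^{M-1}B,\dots,B]$. With terminal weight $X_r$, its value matrices $X_{r+jM}$ are nonincreasing, so Lemma 3 applies. Moreover, for every $l\ge0$,
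$$\det(I+\mathbf B^\top X_l\mathbf B)=\prod_{i=0}^{M-1}\det\Sigma_{l+i}.$$
Indeed, applying (2) $M$ times with $x(0)=0$ block-diagonalizes the form $\sum_{k<M}|u(k)|^2+|x(M)|^2_{X_l}$ by a unit triangular change of variables. Hence
$$\prod_{i=0}^{M-1}\frac{\det\Sigma_{h(i,0)}}{\det\Sigma_{h(i,J)}}\le1+\frac1J.$$
Define
$$D_i:=X_{h(i,0)}-X_{h(i,J)}\succeq0,\qquad\epsilon_i:=\operatorname{tr}\big(\Sigma_{h(i,J)}^{-1}B^\top D_iB\big)\ge0.$$
The $i$-th factor of the product is at least $1+\epsilon_i$. Consequently,
$$\epsilon_0+\dots+\epsilon_{M-1}\le1/J. \tag{9}$$

*Step 2: the weights.* By (9), there are numbers $0=\theta_0\le\dots\le\theta_M=1/J$ with $\theta_{i+1}-\theta_i\ge\epsilon_i$. Set
$$w_{i,0}:=\theta_i,\qquad w_{i,J}:=\tfrac1J-\theta_i,\qquad w_{i,j}:=\tfrac1J\quad(0<j<J),$$
and $U_i:=\sum_{j=0}^Jw_{i,j}X_{h(i,j)}$. This is a convex combination, so $0\preceq U_i\preceq X_{h(i,0)}$. Since $h(M,j)=h(0,j+1)$, we also have $U_M=U_0$.

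*Step 3: the decrease.* Let $u=-K_{h'}x$ with $h'=h(i,j')$, and let $h=h(i,j)$ with $j\in\mathbb I_{[0,J]}$. As $u+B^\top X_{h'}x^+=0$,
$$\Sigma_h(u+K_hx)=u+B^\top X_hx^+=B^\top(X_h-X_{h'})x^+.$$
Here $X_h-X_{h'}=\pm D$ with $0\preceq D\preceq D_i$, and $\Sigma_h\succeq\Sigma_{h(i,J)}$. Thus
$$|u+K_hx|^2_{\Sigma_h}\le\operatorname{tr}(\Sigma_h^{-1}B^\top DB)\,|x^+|^2_D\le\epsilon_i|x^+|^2_{D_i}.$$
Insert this bound into (2) with index $h$, and average over $j$ with the weights $w_{i+1,j}$. This gives
$$|u|^2+|x^+|^2_{U_i}+(\theta_{i+1}-\theta_i)|x^+|^2_{D_i}\le|x|^2_{U_{i+1}}+\epsilon_i|x^+|^2_{D_i},$$
which implies (8).

Without slips, $W_{N(k+1)}=W_{N(k)-1}$. Then (6) telescopes to (7). Since $\ell$ and the finitely many matrices $W_H$ are positive definite, it also gives exponential stability. ∎

**Remark 2.** For $M=1$ there are no slips. Any standard LQ terminal cost therefore allows arbitrary switching among the horizons between $\check N$ and $(1+\frac1{24n})\check N$. If $\hat N>\check N$, the mean of $P_{\check N},\dots,P_{\hat N-1}$ is a common Lyapunov matrix.

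## 4 Necessary Conditions

Our first two counterexamples contain a slow state $s$ that grows slightly at each slip or retreat. Both rely on the following perturbation lemma.

**Lemma 4.** Fix a schedule and $p\ge1$. For small $\varepsilon>0$, consider a linear system with state $(\zeta,s)$, $s\in\mathbb R$, of the form
$$\begin{aligned}
\zeta^+&=F_{N(k)}\zeta+g_{N(k)}s+O\big(\varepsilon(|\zeta|+|s|)\big),\\
s^+&=s+\varepsilon^p\big[c_{N(k)}^\top\zeta+O\big(\varepsilon(|\zeta|+|s|)\big)\big].
\end{aligned}$$
Assume that the error bounds are uniform in $k$, that $F_H,g_H,c_H$ do not depend on $\varepsilon$, and that all $F_H$ are strict contractions in one norm. Let $\zeta^0$ solve $\zeta^+=F_{N(k)}\zeta+g_{N(k)}$ with $\zeta^0(0)=0$. If
$$\limsup_{k\to\infty}\frac1k\sum_{l<k}c_{N(l)}^\top\zeta^0(l)>0, \tag{10}$$
then the solution starting at $(0,1)$ is unbounded for all sufficiently small $\varepsilon$.

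*Proof.* Let $\vartheta<1$ be a common contraction factor. The sequence $\zeta^0$ is bounded. Let $d(k)$ be the distance between $\zeta(k)/s(k)$ and $\zeta^0(k)$ in the common norm. As long as $s(k)>0$ and $d(k)\le1$, we have
$$s(k+1)/s(k)=1+O(\varepsilon),\qquad d(k+1)\le\vartheta d(k)+C\varepsilon,$$
with $C$ independent of $k$ and $\varepsilon$. For small $\varepsilon$, induction gives $s(k)>0$ and $d(k)\le C\varepsilon/(1-\vartheta)$ for all $k$. Hence, with another such constant $C'$,
$$\ln s(k)\ge\varepsilon^p\Big(\sum_{l<k}c_{N(l)}^\top\zeta^0(l)-C'\varepsilon k\Big).$$
By (10), the right-hand side is unbounded above for small $\varepsilon$. ∎

**Lemma 5.** A schedule whose slips have positive upper density is not $(4,M)$-stabilizing.

*Proof.* Necessarily $M\ge2$. Let $\omega:=e^{2\pi\mathrm i/M}$ and $a:=1-\varepsilon^3$. With state $(z,w,s)\in\mathbb C\times\mathbb R\times\mathbb R$ and input $(u,v)\in\mathbb C\times\mathbb R$, consider the Schur stable system
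$$z^+=a\omega z+u,\qquad w^+=aw+v,\qquad s^+=a(s+\varepsilon^2w).$$
The stage cost is $|u|^2+\varepsilon v^2$, and the terminal cost is
$$V_f=2|z-s|^2+2\varepsilon(w+\operatorname{Re}z-s)^2.$$

*Terminal condition.* Apply zero inputs for $M-1$ steps, followed by $u=-a^M(z-s-M\varepsilon^2w)$ and $v=-a^Mw$, where $(z,w,s)$ is the initial state. The final state has $V_f=0$, and the cost is at most $|z-s-M\varepsilon^2w|^2+\varepsilon w^2$. As quadratic forms in $\xi=(z-s,\sqrt\varepsilon\,w)$, this bound tends to $|\xi|^2$ and $V_f$ tends to $2|\xi|^2$ as $\varepsilon\to0$. Thus Lemma 1b) applies for small $\varepsilon$.

*Feedback.* For a horizon $H$, let $\alpha:=z(H)-s(H)$ and $\beta:=w(H)+\operatorname{Re}\alpha$ in the prediction. Divide the stationarity conditions for the inputs $v(l)$ by $\varepsilon$. All stationarity conditions then form a square linear system for the inputs, with coefficients polynomial in $\varepsilon$. At $\varepsilon=0$ it reads
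$$u(l)=-2\omega^{l+1-H}\alpha,\qquad v(l)=-2\beta.$$
With $\gamma_H:=2/(2H+1)$, its unique solution is given by $2\alpha=\gamma_H(\omega^Hz-s)$ and $2\beta=\gamma_H(w+\operatorname{Re}\alpha)$. The feedback gains therefore differ from these limits by $O(\varepsilon)$. Up to such errors, the closed loop with $H=N(k)$ is
$$\begin{aligned}
z^+&=(1-\gamma_H)\omega z+\gamma_H\omega^{1-H}s,\\
w^+&=(1-\gamma_H)w+\tfrac12\gamma_H^2\big(s-\operatorname{Re}(\omega^Hz)\big).
\end{aligned}$$
This has the form required in Lemma 4, with $\zeta=(z,w)$, $p=2$, $c_H^\top\zeta=w$ and the norm $\max(|z|,|w|)$.

*Growth.* Along $\zeta^0$, the quantity $\tilde z(k):=\omega^{N(k)}z(k)$ satisfies
$$\tilde z(k+1)=\omega^{E(k+1)-E(k)}\big((1-\gamma_{N(k)})\tilde z(k)+\gamma_{N(k)}\big).$$
Hence $|\tilde z|\le1$, and so $1-\operatorname{Re}\tilde z\ge\frac12|1-\tilde z|^2$. It follows that $w\ge0$ and
$$w(k+1)\ge\tfrac14\gamma_{\hat N}^2\,|1-\tilde z(k)|^2.$$
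The recursion also gives $|\tilde z(k+1)-\omega^{E(k+1)-E(k)}|\le|1-\tilde z(k)|$. At a slip, this implies $|1-\tilde z(k)|+|1-\tilde z(k+1)|\ge|1-\omega|$, and therefore
$$w(k+1)+w(k+2)\ge\tfrac18\gamma_{\hat N}^2\,|1-\omega|^2.$$
Since the slips have positive upper density, (10) holds. ∎

**Lemma 6.** A schedule whose retreats have positive upper density is not $(\hat N+1,M)$-stabilizing.

*Proof.* At a retreat, $N(k+1)\le N(k)-2$. Since the schedule is bounded, there is a $t\in\mathbb I_{[2,\hat N-1]}$ for which
$$S:=\{k: N(k+1)<t<N(k)\}$$
has positive upper density. Let $a:=1-\varepsilon^2$, and consider the Schur stable system with real states $z_1,\dots,z_{\hat N},s$ given by
$$z_1^+=u,\qquad z_2^+=az_1+v,\qquad z_i^+=az_{i-1}\ \ (i\ge3),\qquad s^+=as-\varepsilon v.$$
The stage cost is $\varepsilon^2u^2+v^2$, and the terminal cost is
$$V_f=s^2+\sum_{i\le t}z_i^2+\varepsilon^2\sum_{i>t}(z_i-s)^2.$$
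For $2\varepsilon^2\le1$, zero input does not increase $V_f$, because $(z_t-s)^2\le2z_t^2+2s^2$ and $a^2(1+2\varepsilon^2)\le1$. Thus Lemma 1b) applies for every $M$.

For a horizon $H$, divide the stationarity condition for $u(l)$ by $\varepsilon^2$ whenever $H-l>t$. The coefficients of all stationarity conditions are again polynomial in $\varepsilon$. At $\varepsilon=0$, we have $s(H)=s$ and $z_{H-l}(H)=u(l)+v(l+1)$, where $v(H):=0$. If $H<\hat N$, then also $z_{H+1}(H)=z_1+v(0)$. The conditions decouple as follows.

- If $H-l\le t$, then $u(l)+v(l+1)=0$ and, for $l<H-1$, $u(l)+2v(l+1)=0$.
- If $H-l>t$, then $2u(l)+v(l+1)=s$ and $v(l+1)=0$.
- Finally, $v(0)+\mathbf 1[H<t]\,(z_1+v(0))=0$.

The solution is unique, and its first inputs are
$$u(0)=\tfrac12\mathbf 1[H>t]\,s,\qquad v(0)=-\tfrac12\mathbf 1[H<t]\,z_1.$$
The closed loop thus has the form required in Lemma 4, with $\zeta=z$, $p=1$, $c_H^\top\zeta=\frac12\mathbf 1[H<t]z_1$ and the norm $\max_i2^{-i}|z_i|$. We have $c_{N(k+1)}^\top\zeta^0(k+1)=\frac14\mathbf 1[k\in S]$, so (10) holds. ∎

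Combining these lemmas with Theorem 1 gives the second main result.

**Theorem 2.** Let $n\ge4$ and $M\ge1$, and consider a schedule with values in $\mathbb I_{[\check N,\hat N]}$.

a) If Assumption 3 holds, the schedule is $(n,M)$-stabilizing if and only if its slips have density zero.

b) If $n>\hat N$, the schedule is $(n,M)$-stabilizing if and only if both its slips and its retreats have density zero.

*Proof.* Necessity follows from Lemmas 5 and 6. To reach dimension $n$, append decoupled states with dynamics $\xi^+=0$ and with stage and terminal cost $|\xi|^2$.

For sufficiency in a), let $\Omega(k):=|x(k)|^2_{W_{N(k)}}$, and call $k$ regular if it is not a slip. In b), let $\Omega(k):=|x(k)|^2_{P_{N(k)}}$, and call $k$ regular if it is neither a slip nor a retreat. At regular times,
$$\Omega(k+1)\le\Omega(k)-\ell(x(k),u(k)).$$
This follows from (6) in a), and from $P_{N(k+1)}\preceq P_{N(k)-1}$ in b). Only finitely many gains and positive definite weights occur. Hence $\Omega$ contracts by a fixed factor $\vartheta\in(0,1)$ at regular times, and grows at most by a fixed factor $C\ge1$ otherwise. Thus $\Omega(k)\le\vartheta^{k-o(k)}C^{o(k)}\Omega(0)\to0$. ∎

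**Corollary 1.** Let $n\ge4$. A periodic schedule with $\hat N-\check N<M$ is $(n,M)$-stabilizing if and only if it is a time shift of a cyclic horizon with cycle length $M$. In particular, no constant horizon is $(n,M)$-stabilizing if $M\ge2$.

*Proof.* Assumption 3 holds with $J=0$. By periodicity, the slips have density zero exactly when there are none, that is, when $N(k)\equiv N(0)-k$ modulo $M$. Within at most $M$ consecutive integers, this describes precisely the shifted cyclic horizons. ∎

**Remark 3.** The counterexamples depend on the schedule. For a fixed problem, $P_j\to P_\infty$, so every schedule with sufficiently long horizons stabilizes it. Corollary 1 shows that, for $M\ge2$ and $n\ge4$, the required length has no bound in terms of $n$ and $M$ alone. We leave open whether Lemma 5 holds with two or three states.

It remains to show that the tolerance in Theorem 1 has the correct order. We use a chain of integrators and the polynomial
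$$f(\lambda):=\sum_{l=0}^n\binom nl\frac{(2n-1-l)!}{(n-1)!}\,\lambda^l.$$
The last step of the next proof is the classical phase argument for segments of polynomials [16].

**Lemma 7.** Let $n\ge8$ and $\rho:=n/(n-7)$. For some rational $\mu\in(0,1)$, the monic polynomial $\mu f(\lambda)+(1-\mu)\rho^{-n}f(\rho\lambda)$ has a zero with positive real part.

*Proof.* Comparing coefficients gives $\lambda f''-(\lambda+2n-1)f'+nf=0$. Let $\mathsf D:=\lambda\,\frac{d}{d\lambda}$ and $g:=f-\mathsf Df/n$. Then $\deg g<n$ and
$$\mathsf Df=n(f-g),\qquad\mathsf Dg=n(g-f)+\lambda g.$$
On $\lambda=\mathrm i\nu$, $\nu>0$, we have $\mathsf D=\nu\frac{d}{d\nu}$. Writing $\bar fg=\xi-\mathrm i\eta$ with real $\xi,\eta$, we obtain
$$\mathsf D|f|^2=2n(|f|^2-\xi),\qquad\mathsf D|g|^2=2n(|g|^2-\xi),\qquad\mathsf D\eta=2n\eta-\nu\xi.$$
The first two identities and the leading coefficient give $|f|^2-|g|^2=\nu^{2n}$. Hence $\xi\le|f|^2$, so $|f|$ is nondecreasing in $\nu$, and $|f(\mathrm i\nu)|\ge f(0)\ge n^n$.

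The polynomial $Z:=2n\eta-\nu|g|^2$ has degree less than $2n$ and satisfies $\mathsf DZ=2nZ-\nu|g|^2$. Thus $\nu^{-2n}Z$ is nonincreasing and tends to zero, so $Z\ge0$. For the continuous argument $\psi(\nu)$ of $f(\mathrm i\nu)$, this yields
$$\psi'(\nu)=\frac{n\eta}{\nu|f|^2}\ge\frac{|g|^2}{2|f|^2}\ge\frac12\Big(1-\big(\tfrac\nu n\big)^{2n}\Big).$$
Consequently, $\psi(n)-\psi(n-7)\ge\frac12\big(7-\frac n{2n+1}\big)>\pi$.

Along the segment from $0$ to $\mathrm i(n-7)$, the argument of $f(\rho\lambda)/f(\lambda)$ therefore moves from $0$ to a value above $\pi$. The quotient has no zeros or poles near this segment, so the same holds after a small shift to the right. Hence the quotient is real and negative at a point with positive real part. This point is a zero of the stated polynomial for some $\mu\in(0,1)$. By continuity of the zeros, $\mu$ can be taken rational. ∎

**Theorem 3.** Let $n\ge8$, $M\ge1$ and $\rho=n/(n-7)$. For every sufficiently large $\check N$, there is a periodic schedule without slips and with values in $[\check N,\rho\check N]$ that is not $(n,M)$-stabilizing. The destabilized problem can be chosen with one input and with $P_1\preceq P_0$.

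*Proof.* Let $(A_c,B_c)$ be the companion realization of $y^{(n)}=u$. Let $u=-K^c(\tau)x$ be the initial value of the minimum-energy input that steers $x$ to zero in time $\tau$. The optimal $y(t)$ is a polynomial of degree less than $2n$ with an $n$-fold zero at $\tau$. Hence the $n$-th derivative of $(\tau-t)^{-n}y(t)$ vanishes. Leibniz's rule at $t=0$ shows that $A_c-B_cK^c(\tau)$ has characteristic polynomial $\tau^{-n}f(\tau\lambda)$. With $\mu$ from Lemma 7, the companion matrix
$$\bar A:=A_c-B_c\big(\mu K^c(1)+(1-\mu)K^c(\rho)\big)$$
therefore has an eigenvalue with positive real part.

Choose a positive multiple $\Pi$ of $M$ such that $\mu\Pi$ is an integer. Among the integers in $[\check N,\rho\check N]$ that are congruent to $-k$ modulo $M$, let $N(k)$ be the smallest if $k\bmod\Pi<\mu\Pi$, and the largest otherwise. For large $\check N$, this defines a $\Pi$-periodic schedule without slips.

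Put $h:=1/\check N$, $A:=e^{hA_c}$ and $B:=hB_c$. The minimum-energy feedback gain with terminal constraint $x(H)=0$ is
$$B^\top(A^\top)^{H-1}\Big(\sum_{l<H}A^lBB^\top(A^\top)^l\Big)^{-1}A^H.$$
Let $h\to0$ and $hH\to\tau>0$. The sum divided by $h$ converges to the controllability Gramian of $(A_c,B_c)$ on $[0,\tau]$. Thus the gain is eventually well defined and converges to $K^c(\tau)$. With these gains, the transition matrix over one period is $I+h\Pi\bar A+o(h)$. Its spectral radius exceeds one for all large $\check N$. Fix such an $\check N$.

Let $P^*$ be the infinite-horizon value matrix of $(A,B)$ for the stage cost $u^2+|x|^2$. For $0<\delta\le1$, take $\ell=u^2+\delta|x|^2$ and $P_0=P^*/\delta$. Assumption 1 holds, and $\ell\le(u^2+|x|^2)/\delta$ gives $P_1\preceq P_0$, hence Assumption 2.

For each horizon used and each initial state, the optimal cost is at most the minimum energy plus $O(\delta)$. As $\delta\to0$, the minimizers thus stay bounded, and each of their limit points reaches zero with minimum energy. So the gains converge to those above, and the spectral radius still exceeds one for small $\delta$. ∎

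**Remark 4.** Let $\rho_{n,M}$ be the supremum of the ratios $\rho$ such that every schedule without slips and with $\hat N\le\rho\check N$ is $(n,M)$-stabilizing. For $n\ge8$ and every $M$, Theorems 1 and 3 give
$$1+\frac1{24n}\le\rho_{n,M}\le1+\frac7{n-7}.$$
The constants are not optimized. Outside the two regimes of Theorem 2, we do not have an exact criterion for individual schedules.

## 5 Application: Control under a Varying Computation Budget

Suppose that the controller runs on a shared processor. At time $k$, it learns that it can afford horizons up to $b(k)$, where $b(k)\in\mathbb I_{[b_{\min},b_{\max}]}$ is otherwise arbitrary and $b_{\min}\ge M$.

The greedy choice $N(k)=b(k)$ has no plant-independent guarantee for $M\ge2$ and $n\ge4$. By Corollary 1, it can fail even for a constant budget. The shift argument, on the other hand, forbids retreats. Since the next budget may be $b_{\min}$, this forces $N(k)\le b_{\min}+1$, and any larger budget remains unused.

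Consider instead the rule
$$N(k)=b(k)-\big((k+b(k))\bmod M\big),$$
which gives up at most $M-1$ prediction steps. It makes every $E(k)$ a multiple of $M$, so there are no slips. For a constant budget divisible by $M$, it is the cyclic horizon of [5].

If Assumption 3 holds with $\check N=b_{\min}-M+1$ and $\hat N=b_{\max}$, Theorem 1 gives exponential stability and the bound (7) for every budget sequence and every problem in $\mathcal P_{n,M}$. For a known plant, shorter horizons may suffice. The proof uses Assumption 3 only to obtain (9), which can be checked directly from the Riccati iterates.
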